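# Optimal Last-Iterate Rates for Payoff-Based Learning with Function Approximation in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study payoff-based independent learning in discounted two-player zero-sum stochastic games, where each player approximates its local $q$-function with its own linear features. Chen, Zhang, Mazumdar, Ozdaglar and Wierman (2023) proved a last-iterate sample complexity of $\tilde O(\epsilon^{-11})$ for this problem. We give new symmetric dynamics with sample complexity $\tilde O(\epsilon^{-2})$. With high probability, the policies played at every step $k$ of a single trajectory have Nash gap $O(\sqrt{\log\log k/k})$, and the bound involves neither the number of states nor the number of actions. This rate is optimal up to the iterated logarithm. We also weaken the exploration assumption and allow a nonzero inherent Bellman error.

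The main tool is an extrapolation inequality: approximate Bellman completeness for both players bounds a player's regret at every state by its average regret on a small sample of states. On that sample the game is close to a low-dimensional bilinear game, whose central path the players can follow from their own payoffs.

## 1 Introduction

Multi-agent reinforcement learning in a large environment faces two constraints. An agent usually sees only the state, its own action and its own reward. It must also generalize across states, because it cannot visit them all. Zero-sum stochastic games (Shapley, 1953) with linear function approximation are the basic model in which both constraints appear.

Chen et al. (2023) obtained the first last-iterate finite-sample bound in this model. Their two-timescale $Q$-learning needs $\tilde O(\epsilon^{-11})$ samples to reach Nash gap $\epsilon$, and they ask for a better rate. Their theorem assumes exact Bellman completeness. It also assumes that every softmax policy excites every feature direction, which excludes tabular features. To our knowledge, later improvements of last-iterate rates do not allow function approximation over states. This leaves the following question.

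> *Can independent learners with function approximation approach equilibrium, in the policies they actually play, at the statistical rate $k^{-1/2}$?*

We show that they can.

### 1.1 Main Contributions

**The Learning Dynamics.** Each player represents its policy by its mean feature vector on a set of visited states, which we call anchors. It moves this vector by Newton steps along a central path. The required curvature is estimated by making small policy changes and responding to the observed changes in its own $q$-function. The players share a clock and the parameter values. They exchange no messages, share no randomness, and see neither each other's actions nor each other's features.

**The Last-Iterate Finite-Sample Analysis.** Theorem 1 compares with the main theorem of Chen et al. (2023) as follows.

| | Chen et al. (2023) | Theorem 1 |
|---|---|---|
| Sample complexity | $\tilde O(\epsilon^{-11})$ | $\tilde O(\epsilon^{-2})$ |
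| Guarantee | final iterate, in expectation, tuned to $\epsilon$ | all played policies, with high probability |
| Dependence on action counts | polynomial | none |
| Exploration | uniform mixing and excitation | a weaker coverage condition |
| Inherent Bellman error | zero | any known bound, entering linearly |

Proposition 1 shows that the exponent $2$ is optimal, even under their assumptions. The price is a more elaborate algorithm and an explicit polynomial factor in the feature dimension.

**An Extrapolation Inequality.** Regret at a state involves a maximum over actions, so linear regression alone does not extend it to unvisited states. Proposition 2 shows that completeness of the *opponent's* features provides this extension with only a linear loss.

### 1.2 Related Work

**Last-Iterate Convergence in Stochastic Games.** In the tabular setting, Wei et al. (2021) and Chen et al. (2024) obtain gaps of order $k^{-1/8}$ for the final iterate. Cai et al. (2023) obtain nearly $k^{-1/9}$ for all iterates. The best published rate we know is $\tilde O(k^{-1/4})$, due to Zhang (2026), under a hitting-time assumption that implies our Assumption 1. Unlike ours, that algorithm does not need to know the exploration constants.

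**Games without States.** With payoff feedback, the rate $\tilde O(k^{-1/4})$ is known for matrix games (Fiegel et al., 2026) and for bilinear games on convex sets (Maiti et al., 2026). Hait et al. (2026) reach $\tilde O(k^{-1/2})$ when the opponent's actions are visible. Fiegel et al. (2025) prove a $k^{-1/4}$ lower bound under the hypothesis that one player's sampled actions are never observed. That hypothesis does not hold here, since each player uses its own actions.

**Independent Function Approximation.** Cui et al. (2023), Wang et al. (2023) and Dai et al. (2024) study episodic games with independent linear features. The last of these attains $\tilde O(\epsilon^{-2})$. These guarantees concern an output policy rather than the policies played. Wang et al. also show that completeness against *all* policies makes a game essentially tabular. Like Chen et al. (2023), we require it only against softmax policies.

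**Tools.** We use interior-point path following (Nesterov, 2004), exploration along Dikin ellipsoids (Abernethy et al., 2008), barycentric spanners (Awerbuch and Kleinberg, 2008), mean parameters of exponential families (Wainwright and Jordan, 2008), and a slowly updated critic (Wei et al., 2021). Our exact Newton direction has the form of competitive gradient descent (Schäfer and Anandkumar, 2019). Proposition 2 compares convex functions through the norms of their gradients, a theme studied by Daniilidis and Drusvyatskiy (2023).

**Outline.** Sections 2 and 3 give the model and the dynamics. Section 4 states the main results, Section 5 proves the extrapolation inequality, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Problem Formulation

The game has a finite state set $\mathcal S$, finite action sets $\mathcal A^1,\mathcal A^2$, a transition kernel $p$, and a discount factor $\gamma\in[0,1)$. The rewards satisfy $R_1(s,a^1,a^2)=-R_2(s,a^2,a^1)\in[-1,1]$. Put $H=1/(1-\gamma)$, and write $-i$ for the opponent of player $i$. At step $k$, the players see $S_k$ and independently draw actions from their current policies $\pi_k=(\pi^1_k,\pi^2_k)$. Each then sees its own reward and $S_{k+1}$.

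Let $v^i_\pi(s)$ be the expected discounted reward of player $i$ from state $s$ under a stationary pair $\pi$. We use the Nash gap
$$\mathrm{NG}(\pi)=\max_s\sum_{i=1,2}\Big(\max_{\hat\pi^i}v^i_{\hat\pi^i,\pi^{-i}}(s)-v^i_\pi(s)\Big)\le 2H .$$
It dominates the gap under a fixed initial distribution, which is the one used by Chen et al. (2023).

For $v\in\mathbb R^{\mathcal S}$, let $\mathcal T^i(v)(s)$ be the matrix with entries $R_i(s,a^i,a^{-i})+\gamma\sum_{s'}p(s'|s,a^1,a^2)v(s')$. Let $\mathrm{val}$ denote the value of a matrix game for the maximizing row player. The map $v\mapsto\mathrm{val}\,\mathcal T^i(v)(\cdot)$ is a $\gamma$-contraction in $\|\cdot\|_\infty$. Its fixed point $v^i_*$ satisfies $v^1_*=-v^2_*$.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|u\|_M^2=u^\top Mu$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 3 The Learning Dynamics

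**Linear Function Approximation.** Player $i$ has a feature matrix $\Phi^i$ of full column rank $d_i$, with rows $\phi^i(s,a)$ of norm at most one. Its block at state $s$ is $\Phi^i_s$. Fix an integer $d\ge\max(d_1,d_2)$ such that $\|w\|\le\sqrt d\,\|\Phi^iw\|_\infty$ for all $w$ and $i$. By John's theorem, a change of basis by each player allows $d=\max(d_1,d_2)$. Our assumptions do not depend on the basis.

Let $\Pi^i$ be the class of softmax policies $\pi_\theta(a|s)\propto\exp(\phi^i(s,a)^\top\theta)$, $\theta\in\mathbb R^{d_i}$. Let $\overline\Pi^i$ be its closed convex hull, and $\Pi=\Pi^1\times\Pi^2$.

**Anchors and Mean Features.** Let $\mu$ be the empirical distribution of the states visited during a warm-up phase. Both players observe it. The mean feature of a policy $\rho$ of player $i$ is
$$m^i(\rho)=\mathbb E_{s\sim\mu}\big[(\Phi^i_s)^\top\rho(s)\big].$$
Let $\mathcal X^i$ be the polytope of mean features of all policies, and $E^i=\mathrm{span}(\mathcal X^i-\mathcal X^i)$.

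For $x$ in the relative interior of $\mathcal X^i$, the function $\theta\mapsto\mathbb E_\mu\log\sum_a\exp(\phi^i(s,a)^\top\theta)-\theta^\top x$ is strictly convex and coercive on $E^i$. Its minimizer defines a softmax policy $\pi^i[x]$, and the first-order condition says that $m^i(\pi^i[x])=x$. In particular, $m^i(\overline\Pi^i)=\mathcal X^i$.

Let $f^i$ be a self-concordant barrier for $\mathcal X^i$ with parameter at most $d$, such as the universal barrier (Lee and Yue, 2021). Its derivatives are taken within $E^i$. Operators on $E^i$ act on other vectors after orthogonal projection. Let $e^i_1,\dots,e^i_d$ be an orthonormal basis of $E^i$, padded with zeros.

### 3.1 Path-Following $Q$-Learning with Function Approximation

We drop the player index. The parameters are specified in Condition 1, and $\mathrm{clip}$ truncates each coordinate to $[-H,H]$.

**Algorithm 1.**

1. Play the uniform policy for $n_*z$ steps, and form $\mu$, $\mathcal X$ and $f$. Set $x_0=\arg\min f$, $P_0=\nabla^2f(x_0)$ and $v_0=0$.
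2. For epochs $t=0,1,\dots$, execute Lines 3–8.
3. Set $D=\nabla^2f(x_t)^{-1/2}$ and $L=(DP_tD)^{-1/2}$.
4. Set $w_t=\mathrm{Eval}(0)$, and let $\bar\pi_t$ be the policy played in this call. Below, $\mathrm{Probe}(u)$ means $4D(\mathrm{Eval}(u)-w_t)/\tau_t$.
5. Set $\hat r=D(w_t/\tau_t-\nabla f(x_t))$ and $x_{t+1}=x_t+DL\,(L\hat r+\mathrm{Probe}(\hat r))$.
6. For $j=1,\dots,d$, set $a_j=\mathrm{Probe}(e_j)$ and then $b_j=\mathrm{Probe}(a_j)$.
7. Set $G=-\sum_j(a_ja_j^\top+b_je_j^\top+e_jb_j^\top)$ and $P_{t+1}=D^{-1}(I+L^{-1}GL^{-1})D^{-1}$.
8. Set $v_{t+1}(s)=(1-\alpha)v_t(s)+\alpha\,\bar\pi_t(s)^\top\mathrm{clip}(\Phi_sw_t)$.

**Inner loop $\mathrm{Eval}(u)$.** Put $y=x_t+\frac14DLu$ and
$$\tilde\pi=\frac1{2d}\sum_{j=1}^d\Big(\pi[y+\tfrac12De_j]+\pi[y-\tfrac12De_j]\Big),\qquad\bar\pi=(1-\iota)\,\pi[y]+\iota\,\tilde\pi .$$
Play $\bar\pi$ for $n_tz$ steps. With $\phi_k=\phi(S_k,A_k)$ and $R_k$ the reward received, return
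$$\hat w=\Big(z\ell_tI+\sum_k\phi_k\phi_k^\top\Big)^{-1}\sum_k\phi_k\big(R_k+\gamma v_t(S_{k+1})\big).$$

**Algorithm Details.** The policy $\bar\pi$ has mean feature $y$. An epoch makes $2d+2$ calls of equal length, so the two players' calls coincide in time. The trajectory is never reset. The function $v_t$ is evaluated only at visited states, from $O(d^2)$ stored numbers per epoch. If an operation is undefined, the player keeps its last policy forever. This does not happen on the event of Theorem 1.

### 3.2 The Viewpoint of Algorithm 1 as Newton's Method

Suppose that player 1 receives the bilinear payoff $(x^1)^\top Bx^2$, and put $B^1=B$, $B^2=-B^\top$. The central path consists of the solutions of $B^ix^{-i}=\tau\nabla f^i(x^i)$. With $D_i=\nabla^2f^i(x^i)^{-1/2}$, define
$$r^i=D_i\Big(\frac{B^ix^{-i}}\tau-\nabla f^i(x^i)\Big),\qquad K_i=\frac{D_iB^iD_{-i}}\tau,\qquad J=\begin{pmatrix}0&K_1\\K_2&0\end{pmatrix}.\tag{1}$$
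Since $K_2=-K_1^\top$, the matrix $J$ is skew-symmetric. Hence $\bar L=(I-J^2)^{-1/2}$ commutes with $J$. It is block diagonal, with blocks $\bar L_i=(I+K_iK_i^\top)^{-1/2}$. The Newton direction is
$$(I-J)^{-1}r=\bar L\,(\bar Lr+J\bar Lr).$$

A probe with inputs $(u^1,u^2)$ reveals $M_iu^{-i}$ to player $i$, where $M_i=K_iL_{-i}$. So Line 5 is a Newton step when $L=\bar L$. In that case $\|M_i\|\le1$, which keeps the probes near equilibrium.

To maintain $L_i\approx\bar L_i$, player $i$ needs $L_iK_iK_i^\top L_i=M_{-i}^\top M_{-i}$. Line 6 reveals only $M_iM_i^\top$ and $M_iM_{-i}$. These suffice, because
$$M_{-i}^\top M_{-i}=-M_iM_i^\top-M_iM_{-i}-(M_iM_{-i})^\top+Y_i^\top Y_i,\qquad Y_i=M_{-i}+M_i^\top,\tag{2}$$
and $Y_i=0$ when $L=\bar L$. Line 7 drops the last term, so it squares the error inherited from the previous epoch.

## 4 Last-Iterate Finite-Sample Analysis

Write $\Sigma^i(s,\rho)=\sum_a\rho(a|s)\phi^i(s,a)\phi^i(s,a)^\top$.

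**Assumption 1.** *There are an integer $z\ge1$ and $\lambda\in(0,1]$ such that, for all $i$, $\pi\in\Pi$, $\rho\in\Pi^i$ and $s,s'\in\mathcal S$,*
$$\frac1z\sum_{k=0}^{z-1}\mathbb E_\pi\big[\Sigma^i(S_k,\pi^i)+\Sigma^i(S_k,\rho)\,\big|\,S_0=s\big]\succeq\lambda\,\Sigma^i(s',\rho).$$

We say that the *strong form* holds if the term $\Sigma^i(S_k,\rho)$ can be deleted.

Chen et al. (2023) assume uniform geometric mixing over $\Pi$. They also assume that the stationary mean of $\Sigma^i(S,\pi^i)$ is at least $\lambda_0I$ for every $\pi\in\Pi$. Let $z_0\ge1$ be the mixing time to total variation distance $\lambda_0/2$. Since $0\preceq\Sigma^i\preceq I$, we have $\mathbb E_\pi\Sigma^i(S_k,\pi^i)\succeq\lambda_0I/2$ for $k\ge z_0$. So their assumption gives the strong form with $z=2z_0$ and $\lambda=\lambda_0/4$.

Assumption 1 also holds for arbitrary features if all expected hitting times are at most $t_{\rm hit}\ge1$. By Markov's inequality, one can take $z=\lceil2t_{\rm hit}\rceil$ and $\lambda=1/(2z)$. This covers tabular features, for which $\lambda_0=0$ as soon as a player has two actions.

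Let $\mathcal V^i$ be the set of functions $s\mapsto\rho(s)^\top\mathrm{clip}(\Phi^i_sw)$ with $\rho\in\Pi^i$ and $w\in\mathbb R^{d_i}$.

**Assumption 2.** *For all $i$, $v\in\mathcal V^i$ and $\rho\in\Pi^{-i}$,*
$$\min_w\max_s\|\Phi^i_sw-\mathcal T^i(v)(s)\rho(s)\|_\infty\le\mathcal E .$$

The case $\mathcal E=0$ is the completeness assumption of Chen et al. (2023). The left side is continuous, and convex in each of $v$ and $\rho$. The bound therefore extends to $v\in\mathrm{conv}\,\mathcal V^i$ and $\rho\in\overline\Pi^{-i}$. Every $v^i_t$ lies in $\mathrm{conv}\,\mathcal V^i$.

**Condition 1.** *Given $\delta\in(0,1/2]$, the parameters are*
$$\kappa=\frac1{1000d},\quad\Lambda=\frac{400d}\lambda,\quad\zeta=\frac\kappa{10^5d^{3/2}H},\quad\alpha=\frac\kappa{100H\Lambda},\quad\beta=\frac\alpha{2H},\quad\iota=\frac1{4z},$$
$$\bar\tau_t=\frac4\kappa(1-\beta)^t,\quad\tau_t=\bar\tau_t+\frac{4\mathcal E}\zeta\sqrt{\frac z\lambda},\quad\delta_t=\frac\delta{100d(t+1)^2},\quad\ell_t=2\log\frac{12dz}{\lambda\delta_t},$$
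$$n_t=\Big\lceil\frac{256\,dzH^2\ell_t}{\lambda\zeta^2\bar\tau_t^2}\Big\rceil,\qquad n_*=\Big\lceil\frac{16}\lambda\Big(d\log\frac{17}\lambda+\log\frac4\delta\Big)\Big\rceil .$$

**Theorem 1.** *Let Assumptions 1 and 2 and Condition 1 hold.*

*(1) If both players follow Algorithm 1, then with probability at least $1-\delta$, simultaneously for all $k\ge1$,*
$$\mathrm{NG}(\pi_k)\lesssim\underbrace{\frac{d^{11/2}zH^5}{\lambda^2}\sqrt{\frac1k\log\frac{dzH\log(ek)}{\lambda\delta}}}_{\text{statistical error}}+\underbrace{\frac{d^{7/2}z^{1/2}H^3}{\lambda^{3/2}}\,\mathcal E}_{\text{approximation error}} .\tag{3}$$

*(2) Suppose that player $i$ follows Algorithm 1 against a fixed $\rho\in\Pi^{-i}$. Then the same statement holds with $\mathrm{NG}(\pi_k)$ replaced by $\max_s\big(\max_{\hat\pi}v^i_{\hat\pi,\rho}(s)-v^i_{\pi^i_k,\rho}(s)\big)$.*

*(3) Under the strong form of Assumption 1, both statements also hold with $\iota=0$. Every policy played is then a softmax policy.*

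When $\mathcal E=0$, all policies played after $\tilde O(d^{11}z^2H^{10}\lambda^{-4}\epsilon^{-2})$ steps have Nash gap at most $\epsilon$. The algorithm is not told $\epsilon$. Taking $\delta$ of order $\epsilon/H$ gives the same complexity in expectation. Under the assumptions of Chen et al. (2023), taking traces gives $d_i\le1/\lambda_0$, so the complexity is polynomial in their parameters alone.

The rate comes from the geometric decay of $\bar\tau_t$. The number of epochs needed to halve it does not depend on $\bar\tau_t$, and each epoch costs about $\bar\tau_t^{-2}$ samples. The next result shows that this is the right order.

**Proposition 1** (Proof in Appendix B). *For every $k\ge1$ there are two four-state games, with the same features and $\gamma=1/2$, such that:*

- *both satisfy the assumptions of Chen et al. (2023), with $\lambda_0\ge1/27$ and absolute mixing constants;*
- *any policy pair computed from $k$ transitions has, in one of the games, Nash gap at least $1/(6\sqrt k)$ with probability at least $1/4$.*

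## 5 From the Anchor States to All States

A *stage game* $Q$ consists of matrices $Q^1(s)$ and $Q^2(s)=-Q^1(s)^\top$ for $s\in\mathcal S$. Given $\eta>0$, say that $w\in\mathbb R^{d_i}$ *represents* $\rho\in\overline\Pi^{-i}$ if
$$\max_s\|\Phi^i_sw-Q^i(s)\rho(s)\|_\infty\le\eta .$$
Call $Q$ *$\eta$-linear* if every policy in $\overline\Pi^1$ and in $\overline\Pi^2$ has a representative. The regret of player $i$ at state $s$ is
$$\mathrm{Reg}^i(s)=\max_a[Q^i(s)\pi^{-i}(s)]_a-\pi^i(s)^\top Q^i(s)\pi^{-i}(s).$$

### 5.1 The Bilinear Game on the Anchors

Write $u(\pi^1,\pi^2)=\mathbb E_\mu[\pi^1(s)^\top Q^1(s)\pi^2(s)]$.

**Lemma 1.** *If $Q$ is $\eta$-linear, there is a matrix $B$ such that*
$$|u(\pi^1,\pi^2)-m^1(\pi^1)^\top Bm^2(\pi^2)|\le3d\eta\qquad\text{on }\overline\Pi^1\times\overline\Pi^2 .$$
*If $w$ represents $\rho\in\overline\Pi^{-i}$, then $|x^\top(w-B^im^{-i}(\rho))|\le4d\eta$ for all $x\in\mathcal X^i$.*

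*Proof.* Choose a basis $y_j=m^2(\rho_j)$ of $\mathrm{span}\,\mathcal X^2$, with $\rho_j\in\overline\Pi^2$, whose determinant has maximal absolute value. By Cramer's rule, the coordinates $c_j(y)$ in this basis satisfy $|c_j|\le1$ on $\mathcal X^2$. Let $w_j$ represent $\rho_j$. Define $By=\sum_jc_j(y)w_j$, and extend $B$ linearly to $\mathbb R^{d_2}$.

Let $x=m^1(\pi^1)$ and $y=m^2(\pi^2)$, and let $w'$ represent $\pi^1$. Both $x^\top w_j$ and $-y_j^\top w'$ are within $\eta$ of $u(\pi^1,\rho_j)$. Thus $|x^\top By+y^\top w'|\le2d\eta$. Since $-y^\top w'$ is within $\eta$ of $u(\pi^1,\pi^2)$, the first claim follows. The second follows from the first, because $m^i(\overline\Pi^i)=\mathcal X^i$. ∎

### 5.2 Extrapolating the Regret

Lemma 5 shows that, with high probability, the anchors satisfy the following with $\Gamma=8/\lambda$:
$$\|\Phi^iw\|_\infty\le\Gamma\,\mathbb E_\mu\|\Phi^i_sw\|_\infty\qquad\text{for all }w\text{ and }i.\tag{4}$$

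**Proposition 2.** *Let $Q$ be $\eta$-linear, and let (4) hold with $\Gamma\ge1$. For every $\pi\in\overline\Pi^1\times\overline\Pi^2$ and each $i$,*
$$\max_s\mathrm{Reg}^i(s)\le15\Gamma\,\mathbb E_\mu[\mathrm{Reg}^i]+80\Gamma\eta .$$

*Proof.* Take $i=1$. Let $W\subset\mathbb R^{d_1}$ be the compact set of all representatives of policies in $\overline\Pi^2$. Give $\mathrm{span}\,W$ the norm $|\cdot|_W$ with unit ball $\mathrm{conv}(W\cup-W)$. Its dual is $N(g)=\max_{w'\in W}|g^\top w'|$.

Fix a representative $w$ of $\pi^2$. For a vector $u$ and a policy $\pi'\in\Pi^1$, put
$$F_s(u)=\max_a\phi^1(s,a)^\top u-\pi^1(s)^\top\Phi^1_su\ge0,\qquad\Delta_s=(\Phi^1_s)^\top(\pi'(s)-\pi^1(s)).$$
Let $F_\mu$ and $\Delta_\mu$ be their averages under $\mu$. Note that $|F_s(w)-\mathrm{Reg}^1(s)|\le2\eta$.

*Step 1: comparing gradients.* We claim that for every $\pi'\in\Pi^1$ and every $s$,
$$N(\Delta_s)\le3\Gamma N(\Delta_\mu)+b,\qquad\text{where }b=\Gamma\,(2F_\mu(w)+16\eta).\tag{5}$$

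Let $\psi\in\mathbb R^{d_2}$ be a representative of $\pi^1$ minus a representative of $\pi'$. Then $\Phi^2_s\psi$ is entrywise within $2\eta$ of $Q^1(s)^\top(\pi'(s)-\pi^1(s))$. So, whenever $w'$ represents $\rho\in\overline\Pi^2$,
$$|\Delta_s^\top w'-\rho(s)^\top\Phi^2_s\psi|\le4\eta\qquad\text{for all }s.\tag{6}$$
In particular, $N(\Delta_s)\le\|\Phi^2\psi\|_\infty+4\eta$.

Let $\rho_\pm=\lim_{c\to\infty}\pi_{\pm c\psi}\in\overline\Pi^2$, with representatives $w_\pm$. These policies select the largest and the smallest entries of $\Phi^2_s\psi$ at every state simultaneously. By (6),
$$\|\Phi^2_s\psi\|_\infty\le(\rho_+(s)-\rho_-(s))^\top\Phi^2_s\psi+|\pi^2(s)^\top\Phi^2_s\psi|\le\Delta_s^\top(w_+-w_-)+|\Delta_s^\top w|+12\eta .$$
Since $\Delta_s^\top w\le F_s(w)$ and $F_s(w)\ge0$, we have $|\Delta_s^\top w|\le2F_s(w)-\Delta_s^\top w$. Averaging gives
$$\mathbb E_\mu\|\Phi^2_s\psi\|_\infty\le3N(\Delta_\mu)+2F_\mu(w)+12\eta .$$
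Now (4) yields (5).

*Step 2: comparing values.* Fix $s$ and $\sigma>0$, and put $\varepsilon=\sigma\log|\mathcal A^1|$. Define $F^\sigma$ by replacing $\max_a(\cdot)$ in $F$ with $\sigma\log\sum_a\exp(\cdot/\sigma)$. For $\pi'=\pi_{u/\sigma}$ we have, at each state and on average,
$$\nabla F^\sigma(u)=\Delta,\qquad0\le F^\sigma(u)-u^\top\Delta\le\varepsilon,\qquad0\le F^\sigma(u)-F(u)\le\varepsilon.\tag{7}$$

Since $F^\sigma$ is Lipschitz and $b>0$, the function
$$\Psi(u)=F^\sigma_s(u)-9\Gamma F^\sigma_\mu(u)-\tfrac32b|u|_W^2$$
has a maximizer $u$ on $\mathrm{span}\,W$. Take $\pi'=\pi_{u/\sigma}$ and $\varrho=|u|_W$. By optimality, $g=\Delta_s-9\Gamma\Delta_\mu$ is a subgradient of $\frac32b|\cdot|_W^2$ at $u$. Hence $N(g)=3b\varrho$ and $g^\top u=3b\varrho^2$.

By (5), $N(\Delta_s)\le\frac13(N(\Delta_s)+3b\varrho)+b$. That is, $N(\Delta_s)\le\frac32b(\varrho+1)$. By (7), $u^\top\Delta_\mu\ge-\varepsilon$. Therefore
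$$3b\varrho^2-9\Gamma\varepsilon\le u^\top\Delta_s\le\tfrac32b\varrho(\varrho+1).$$
Using $\varrho\le(1+\varrho^2)/2$, we get $\frac32b\varrho^2\le\frac32b+18\Gamma\varepsilon$. By (7) again,
$$\Psi(w)\le\Psi(u)\le g^\top u+\varepsilon-\tfrac32b\varrho^2\le\tfrac32b+19\Gamma\varepsilon .$$

Now use $|w|_W\le1$ and let $\sigma\to0$. This gives
$$F_s(w)\le9\Gamma F_\mu(w)+3b=15\Gamma F_\mu(w)+48\Gamma\eta .$$
Replacing $F(w)$ by $\mathrm{Reg}^1$ on both sides costs at most $32\Gamma\eta$. ∎

## 6 Conclusion

Payoff-based independent learners with linear function approximation can attain the last-iterate rate $k^{-1/2}$, up to an iterated logarithm, in zero-sum stochastic games. Three questions remain. First, we have not optimized the powers of $d$, $H$ and $1/\lambda$, and we count samples rather than computation. Second, the schedule uses known values of $z$, $\lambda$ and $\mathcal E$, and an adaptive schedule would be preferable. Third, our theorem concerns new dynamics and does not determine the true rate of two-timescale $Q$-learning itself.

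# Appendices

## A Proof of Theorem 1

Appendix A.2 reduces the Nash gap to stage-game regrets. Appendix A.3 bounds the regression error, and Appendix A.4 analyzes one epoch deterministically. Appendix A.5 combines these by induction. Two supporting lemmas are in Appendix A.6.

### A.1 Notation and Standard Facts

Let $f$ be a $d$-self-concordant barrier for $\mathcal X$, and $D=\nabla^2f(x)^{-1/2}$. Facts (B1)–(B3) are from Nesterov (2004, Sections 4.1–4.2).

- **(B1)** If $\|h\|<1$, then $x'=x+Dh$ is in the relative interior of $\mathcal X$, and $(1-\|h\|)^2\nabla^2f(x)\preceq\nabla^2f(x')\preceq(1-\|h\|)^{-2}\nabla^2f(x)$. By integration, $\|D(\nabla f(x')-\nabla f(x))-h\|\le\|h\|^2/(1-\|h\|)$.
- **(B2)** $\|D\nabla f(x)\|\le\sqrt d$.
- **(B3)** If $\|D(g-\nabla f(x))\|\le\frac12$, then $\max_{y\in\mathcal X}g^\top(y-x)\le d+\sqrt d+\frac12$.

Writing $Dh$ as half the difference of the points $x\pm Dh\in\mathcal X$ gives one more fact.

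- **(B4)** If $|g^\top y|\le c$ on $\mathcal X$, then $\|Dg\|\le c$. If $|(y^1)^\top By^2|\le c$ on $\mathcal X^1\times\mathcal X^2$, then $\|D_1BD_2\|\le c$.

We also use two concentration bounds in dimension at most $d$. Each holds with probability at least $1-\delta'$.

- **(C1)** If $0\preceq X_l\preceq I$ are adapted, then $\sum_{l\le n}X_l\succeq\frac12\sum_{l\le n}\mathbb E_{l-1}X_l-\log(d/\delta')I$. Indeed, $\log\mathbb E_{l-1}e^{-X_l}\preceq-\frac12\mathbb E_{l-1}X_l$. So $\mathrm{tr}\exp\sum_l(\frac12\mathbb E_{l-1}X_l-X_l)$ is a supermartingale (Tropp, 2011), and Markov's inequality applies.
- **(C2)** Let $\phi_k$ be predictable, let $\xi_k$ be conditionally $H$-sub-Gaussian, and let $V_0\succ0$ be fixed. With $\hat\Sigma=\sum_k\phi_k\phi_k^\top$, we have $\|\sum_k\phi_k\xi_k\|^2_{(V_0+\hat\Sigma)^{-1}}\le H^2\big(\log\det(I+V_0^{-1}\hat\Sigma)+2\log(1/\delta')\big)$ (Abbasi-Yadkori et al., 2011, Theorem 1).

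### A.2 Bounding the Nash Gap

**Lemma 2.** *Let $\|v-v^1_*\|_\infty\le a$. Suppose that all regrets of $\pi$ in the stage game $Q^1=\mathcal T^1(v)$ are at most $b$. Then $|\pi^i(s)^\top Q^i(s)\pi^{-i}(s)-\mathrm{val}\,Q^i(s)|\le b$ for all $i$ and $s$, and $\mathrm{NG}(\pi)\le4H(a+b)$.*

*Proof.* The value lies between the smallest entry of $\pi^i(s)^\top Q^i(s)$ and the largest entry of $Q^i(s)\pi^{-i}(s)$. This gives the first claim.

Since $Q^i$ is entrywise within $a$ of $\mathcal T^i(v^i_*)$, every entry of $\mathcal T^i(v^i_*)(s)\pi^{-i}(s)$ is at most $v^i_*(s)+2a+2b$. Iterating the Bellman optimality operator against $\pi^{-i}$ bounds the best-response value by $v^i_*+2H(a+b)$. Sum over $i$. ∎

### A.3 Analysis of the Inner Loop

**Lemma 3.** *Consider a call to* Eval *that both players execute in epoch $t$, and condition on the past. Let $w^i$ minimize $\max_s\|\Phi^i_sw-\mathcal T^i(v^i_t)(s)\bar\pi^{-i}(s)\|_\infty$. With probability at least $1-3\delta_t$,*
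$$\max_s\|\hat w^i-w^i\|_{\Sigma^i(s,\bar\pi^i)}\le\zeta\tau_t,\qquad\|D_i(\hat w^i-w^i)\|\le2\sqrt d\,\zeta\tau_t .\tag{8}$$

*Proof.* Drop the indices $i$ and $t$. Split the call into $n$ blocks of $z$ steps. Let $X_l$ be the average of $\phi_k\phi_k^\top$ over block $l$, and let $\Sigma_l$ be its conditional mean at the start of the block.

*Coverage.* Within a block, the law of each state is at least $(1-\iota)^{2z}\ge\frac12$ times its law under the softmax pair $(\pi^1[y^1],\pi^2[y^2])$. For $\rho\in\{\pi[y],\tilde\pi\}$ we have $\Sigma(s,\bar\pi)\succeq\iota\big(\Sigma(s,\pi[y])+\Sigma(s,\rho)\big)$. Assumption 1 extends to mixtures $\rho$ by linearity. Hence
$$\Sigma_l\succeq\frac\lambda{8z}\Sigma(s,\rho)\qquad\text{for all }s\text{ and }\rho\in\{\pi[y],\tilde\pi,\bar\pi\}.\tag{9}$$
Under the strong form, (9) holds directly with $\iota=0$. The value of $\iota$ is used nowhere else, so part (3) of Theorem 1 needs no separate proof.

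Let $V=z\ell I+\hat\Sigma$. By (C1) and (9), with probability at least $1-\delta_t$,
$$V\succeq\frac{n\lambda}{16}\Sigma(s,\rho)+\frac{z\ell}2I\qquad\text{for all such }s\text{ and }\rho.\tag{10}$$

*Noise.* Put $V_0=\frac{n\lambda}{16}\Sigma_1+\frac{z\ell}2I$. Each $\Sigma_l$ is a convex combination of the matrices $\Sigma(s,\bar\pi)$. Thus (10) gives $V\succeq V_0$, and (9) gives $\Sigma_l\preceq(8z/\lambda)\Sigma_1$.

The latter bound implies $\mathbb E\,\mathrm{tr}(V_0^{-1}\hat\Sigma)\le128dz^2/\lambda^2$. By Markov's inequality and concavity of the logarithm, with probability at least $1-\delta_t$,
$$\log\det(I+V_0^{-1}\hat\Sigma)\le d\log\Big(1+\frac{128z^2}{\lambda^2\delta_t}\Big)\le d\ell .$$

Each regression target lies in $[-H,H]$. Write it as $\phi_k^\top w+c_k+\xi_k$, where $|c_k|\le\mathcal E$ and $\xi_k$ has mean zero given the past, the state and the player's own action. By Hoeffding's lemma, $\xi_k$ is conditionally $H$-sub-Gaussian. Since $V_0+\hat\Sigma\preceq2V$, fact (C2) gives $\|\sum_k\phi_k\xi_k\|_{V^{-1}}\le2H\sqrt{d\ell}$, outside a third event of probability at most $\delta_t$.

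*Conclusion.* Comparing $w$ with $0$ gives $\|\Phi w\|_\infty\le2H$, so $\|w\|\le2H\sqrt d$. The error $g=\hat w-w$ equals $V^{-1}\big(\sum_k\phi_k(\xi_k+c_k)-z\ell w\big)$. Therefore
$$\|g\|_V\le2H\sqrt{d\ell}+\sqrt{nz}\,\mathcal E+2H\sqrt{dz\ell}.$$
By (10) and Condition 1,
$$\|g\|_{\Sigma(s,\rho)}\le16H\sqrt{\frac{dz\ell}{n\lambda}}+4\sqrt{\frac z\lambda}\,\mathcal E\le\zeta\tau .$$
Taking $\rho=\bar\pi$ gives the first bound in (8). For the second, take $\rho=\tilde\pi$ and use Jensen's inequality:
$$(\zeta\tau)^2\ge\mathbb E_\mu\|g\|^2_{\Sigma(s,\tilde\pi)}\ge\frac1{2d}\sum_{j,\pm}\big(g^\top(y\pm\tfrac12De_j)\big)^2\ge\frac{\|Dg\|^2}{4d}.\qquad∎$$

### A.4 Analysis of the Policy Update

In the notation of (1), let $\bar P^i=D_i^{-1}(I+K_iK_i^\top)D_i^{-1}$. Call $(x,P)$ *centered* for $(B,\tau)$ if
$$\|r\|\le\kappa\qquad\text{and}\qquad e^{-5\kappa}\bar P^i\preceq P^i\preceq e^{5\kappa}\bar P^i\quad\text{for }i=1,2.$$
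A call is *admissible* if $\|L_iu^i\|\le1.1$ for both players. By (B1), the policies of an admissible call are well defined. Put $\omega=\kappa/(100\sqrt d)$.

**Lemma 4.** *Let $(x_t,P_t)$ be centered for $(B,\tau)$, where $\tau=\tau_t$. Suppose that every admissible call of epoch $t$, with mean features $(y^1,y^2)$, satisfies*
$$\|D_i(\hat w^i-B^iy^{-i})\|\le\omega\tau/8\qquad\text{for }i=1,2.\tag{11}$$

*(a) All calls of the epoch are admissible, and each satisfies $\max_{x\in\mathcal X^i}(x-y^i)^\top B^iy^{-i}\le3d\tau$.*

*(b) The pair $(x_{t+1},P_{t+1})$ is centered for every $(B',\tau')$ such that $1\le\tau/\tau'\le1+\kappa/(4\sqrt d)$ and $|(x^1)^\top(B'-B)x^2|\le\kappa\tau'/4$ on $\mathcal X^1\times\mathcal X^2$.*

*Proof.* By Lemma 6, $L_i=\bar L_i(I+Z_i)$ with $\|Z_i\|\le\chi:=6\sqrt d\,\kappa\le0.006$. Since $\bar L_i$ and $K_i\bar L_{-i}$ have norm at most one, $\|L_i\|$ and $\|M_i\|$ are at most $1+\chi$.

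By (11), $\|\hat r^i-r^i\|\le\omega$, and an admissible probe returns $M_iu^{-i}$ up to an error of norm at most $\omega$.

*Part (a).* Taking the calls in order, we see that all inputs have norm at most $1+\chi+\omega\le1.01$. So all calls are admissible.

For $g=B^iy^{-i}/\tau$ we have $D_i(g-\nabla f^i(x^i_t))=r^i+\frac14M_iu^{-i}$, which has norm at most $\frac12$. By (B2) and (B3),
$$\max_xg^\top(x-y^i)\le d+\sqrt d+\tfrac12+\tfrac{1.1}4\big(\sqrt d+\tfrac12\big)\le3d .$$

*Part (b): the residual.* Use block notation for the two players, and write $x_{t+1}=x_t+Dh$. Line 5 gives $h=L\big((I+J)L\hat r+\xi\big)$ with $\|\xi\|\le\sqrt2\omega$. The matrix $U=(I-J)\bar L$ is orthogonal, and $U^\top=(I+J)\bar L$. Therefore
$$(I-J)h=U(I+Z)\big(U^\top(I+Z)\hat r+\xi\big).$$
It follows that
$$\|(I-J)h-r\|\le(2\chi+\chi^2)\kappa+\sqrt2\,\omega\big((1+\chi)^2+1+\chi\big)\le0.041\kappa .$$
Since $J$ is skew-symmetric, $\|h\|\le\|(I-J)h\|\le1.05\kappa$.

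The residual at $x_{t+1}$ for $(B,\tau)$, normalized by the old $D$, equals $r-(I-J)h$ up to the remainder in (B1). That remainder has norm at most $0.002\kappa$. By (B1), the residual has norm at most $0.05\kappa$ after renormalizing at $x_{t+1}$.

Passing to $(B',\tau')$ multiplies this residual by $\tau/\tau'$ and adds two terms, which are bounded by (B2) and (B4). The result has norm at most
$$1.001\cdot0.05\kappa+\frac\kappa{4\sqrt d}\sqrt{2d}+\frac{\sqrt2\,\kappa}4\le\kappa .$$

*Part (b): the matrices $P^i$.* Let $\mathsf E_i,\mathsf A_i,\mathsf B_i$ be the matrices with columns $e^i_j,a^i_j,b^i_j$. Then $\mathsf E_i\mathsf E_i^\top=I$ on $E^i$, and
$$\|\mathsf A_i-M_i\mathsf E_{-i}\|\le\sqrt d\,\omega,\qquad\|\mathsf B_i-M_i\mathsf A_{-i}\|\le\sqrt d\,\omega .$$
So $\mathsf A_i\mathsf A_i^\top$ and $\mathsf B_i\mathsf E_i^\top$ are within $2.1\sqrt d\,\omega$ of $M_iM_i^\top$ and $M_iM_{-i}$, respectively.

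The matrix $O=K_i^\top\bar L_i=\bar L_{-i}K_i^\top$ has norm at most one, and $Y_i=Z_{-i}^\top O-OZ_i$. Hence $\|Y_i\|\le2\chi$. Identity (2) now gives
$$\|G_i-L_iK_iK_i^\top L_i\|\le4\chi^2+6.3\sqrt d\,\omega=0.207\kappa .$$
Conjugating by $D_i^{-1}L_i^{-1}$ shows that $P^i_{t+1}-\bar P^i$ lies between $\pm0.207\kappa P^i_t$. Therefore $e^{-\kappa}\bar P^i\preceq P^i_{t+1}\preceq e^\kappa\bar P^i$.

It remains to bound the change in $\bar P^i$. For $u\in E^i$,
$$\|u\|^2_{\bar P^i}=\|D_i^{-1}u\|^2+\tau^{-2}\|D_{-i}(B^i)^\top u\|^2 .$$
We make three replacements in turn.

- Replacing $B$ by $B'$ changes this norm by a factor in $[1-\kappa/4,\,1+\kappa/4]$, by (B4).
- Replacing $\tau$ by $\tau'$ changes it by a factor in $[1,\,1+\kappa/4]$.
- Replacing $x_t$ by $x_{t+1}$ changes it by a factor in $[1-1.05\kappa,\,(1-1.05\kappa)^{-1}]$, by (B1).

The product lies in $[e^{-2\kappa},e^{2\kappa}]$. The new $\bar P^i$ is thus within a factor $e^{4\kappa}$ of the old one, and within a factor $e^{5\kappa}$ of $P^i_{t+1}$. ∎

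### A.5 Solving the Recursion

Work on the event that (4) holds with $\Gamma=8/\lambda$ and that (8) holds for both players in every call they both execute. By Lemmas 3 and 5, this event fails with probability at most $\delta/2+\sum_t24d\delta_t\le\delta$.

Let $Q_t$ be the stage game with $Q^1_t=\mathcal T^1(v^1_t)$, so that $Q^2_t=\mathcal T^2(-v^1_t)$. Put $\eta_t=9H\zeta\tau_t$. Condition 1 gives
$$\mathcal E\le\zeta\tau_t,\qquad d\eta_t\le10^{-4}\kappa\tau_t,\qquad(1-\beta)\tau_t\le\tau_{t+1}\le\tau_t .$$
We prove three statements by induction on $t$:

- **(I1)** $\|v^1_t+v^2_t\|_\infty\le8H\zeta\tau_t$.
- **(I2)** $\|v^1_t-v^1_*\|_\infty\le4H\Lambda\tau_t$.
- **(I3)** $(x_t,P_t)$ is centered for $(B_t,\tau_t)$.

Here (I1) and Assumption 2 make $Q_t$ $\eta_t$-linear, and $B_t$ is the matrix that Lemma 1 then provides.

**The base case.** Statements (I1) and (I2) hold because $v^i_0=0$. On $\mathcal X^1\times\mathcal X^2$ we have $|(x^1)^\top B_0x^2|\le1+3d\eta_0\le\kappa\tau_0/2$. Since $\nabla f^i(x^i_0)=0$, fact (B4) gives $\|r^i\|\le\kappa/2$ and $\|K_i\|\le\kappa/2$. This proves (I3).

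**Regret in epoch $t$.** Assume (I1)–(I3). In an admissible call, the vector $w^i$ of Lemma 3 represents $\bar\pi^{-i}$ in $Q_t$, by (I1). Lemma 1, (B4) and (8) give
$$\|D_i(\hat w^i-B^i_ty^{-i})\|\le4d\eta_t+2\sqrt d\,\zeta\tau_t\le38dH\zeta\tau_t\le\omega\tau_t/8 .$$
So Lemma 4 applies. By its part (a) and Lemma 1, every pair played in the epoch satisfies
$$\mathbb E_\mu[\mathrm{Reg}^i]\le2\eta_t+\max_{x\in\mathcal X^i}(x-y^i)^\top w^i\le10d\eta_t+3d\tau_t\le3.1d\tau_t .$$
Proposition 2 now gives
$$\max_s\mathrm{Reg}^i(s)\le\frac{372d\tau_t+640\eta_t}\lambda\le\Lambda\tau_t .\tag{12}$$

**The value update.** Let $\hat v^i(s)=\bar\pi^i_t(s)^\top\mathrm{clip}(\Phi^i_sw^i_t)$. Clipping does not increase the distance to a number in $[-H,H]$. So (8) and the Cauchy–Schwarz inequality give
$$\big|\hat v^i(s)-\bar\pi^i_t(s)^\top\mathcal T^i(v^i_t)(s)\bar\pi^{-i}_t(s)\big|\le\zeta\tau_t+\mathcal E\le2\zeta\tau_t .\tag{13}$$
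The rewards cancel when we sum over $i$. Hence
$$\|v^1_{t+1}+v^2_{t+1}\|_\infty\le(1-\alpha/H)\,8H\zeta\tau_t+4\alpha\zeta\tau_t=8H\zeta(1-\beta)\tau_t ,$$
which proves (I1) at $t+1$.

By (12), (13) and Lemma 2, $\hat v^1$ is within $2\Lambda\tau_t$ of $\mathrm{val}\,\mathcal T^1(v^1_t)$. By contraction,
$$\|v^1_{t+1}-v^1_*\|_\infty\le(1-\alpha/H)\,4H\Lambda\tau_t+2\alpha\Lambda\tau_t=4H\Lambda(1-\beta)\tau_t ,$$
which proves (I2) at $t+1$.

The same estimates give $\|v^1_{t+1}-v^1_t\|_\infty\le10\alpha H\Lambda\tau_t=\kappa\tau_t/10$. By Lemma 1, on $\mathcal X^1\times\mathcal X^2$,
$$|(x^1)^\top(B_{t+1}-B_t)x^2|\le\kappa\tau_t/10+6d\eta_t\le\kappa\tau_{t+1}/4 .$$
Also $\tau_t/\tau_{t+1}\le1+2\beta\le1+\kappa/(4\sqrt d)$. Lemma 4(b) proves (I3) at $t+1$, and the induction is complete.

**Counting samples.** Let step $k$ belong to epoch $t$. By (I2), (12) and Lemma 2,
$$\mathrm{NG}(\pi_k)\le20H^2\Lambda\tau_t .\tag{14}$$
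We have $\zeta\bar\tau_0\le1$, $n_*\lesssim n_0$, $\zeta^{-1}\asymp d^{5/2}H$ and $\beta^{-1}\asymp d^2H^2/\lambda$. Summing a geometric series gives
$$k\le n_*z+4dz\sum_{l\le t}n_l\lesssim\frac{d^2z^2H^2\ell_t}{\lambda\zeta^2\beta\,\bar\tau_t^2}\asymp\frac{d^9z^2H^6\ell_t}{\lambda^2\bar\tau_t^2}.$$

For $t\ge1$ we also have $k\ge n_{t-1}\ge e^{2\beta(t-1)}$. Hence $\ell_t\lesssim\log\big(dzH\log(ek)/(\lambda\delta)\big)$. Solving for $\bar\tau_t$ and substituting in (14) proves (3). During the warm-up, $k\lesssim dz\ell_0/\lambda$, so (3) follows from $\mathrm{NG}\le2H$. This proves part (1).

**A fixed opponent.** Let player 2 play $\rho\in\Pi^2$. Lemma 5 still applies, and so does Lemma 3 for player 1.

For the analysis, define $v^2_t$ by Line 8, with $\bar\pi^2_t=\rho$ and with $w^2_t$ equal to the minimizer $w^2$ in Lemma 3. Then (13) and (I1) hold as before, and $B_t$ is defined as before. Apply Lemma 4 with $\mathcal X^2$ replaced by the single point $m^2(\rho)$. This yields (12) for player 1.

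In (I2) and its proof, replace $\mathrm{val}\,\mathcal T^1(v)(s)$ by $\max_a[\mathcal T^1(v)(s)\rho(s)]_a$. Replace $v^1_*$ by the fixed point of this operator, which is the best-response value $v_\rho$. The induction is otherwise unchanged. It gives
$$\pi^1_k(s)^\top\mathcal T^1(v_\rho)(s)\rho(s)\ge v_\rho(s)-9H\Lambda\tau_t\qquad\text{for all }s.$$
Iterating yields $v_\rho-v^1_{\pi^1_k,\rho}\le9H^2\Lambda\tau_t$. The same sample count proves part (2). ∎

### A.6 Supporting Lemmas

**Lemma 5.** *If a fixed pair in $\Pi$ is played during the warm-up, then (4) holds with $\Gamma=8/\lambda$ with probability at least $1-\delta/2$.*

*Proof.* Fix $i$ and $w$ with $\|\Phi^iw\|_\infty=1$, attained at a state $s'$. Apply Assumption 1 with $\rho=\pi_{cw}$. Let $c$ tend to $+\infty$ or $-\infty$, so that $w^\top\Sigma^i(s',\rho)w\to1$.

We have $w^\top\Sigma^i(s,\cdot)w\le\|\Phi^i_sw\|_\infty$ for every $s$. So the average $Y_l\in[0,1]$ of $\|\Phi^i_{S_k}w\|_\infty$ over the $l$-th block of $z$ steps has conditional mean at least $\lambda/2$. By convexity,
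$$\mathbb E_{l-1}e^{-Y_l}\le1-(1-e^{-1})\lambda/2\le e^{-5\lambda/16}.$$
Thus $\mathbb E_\mu\|\Phi^i_sw\|_\infty\ge\lambda/4$, except with probability at most $e^{-n_*\lambda/16}$.

The unit sphere of the norm $\|\Phi^i\cdot\|_\infty$ has a $(\lambda/8)$-net of size at most $(17/\lambda)^d$. A union bound over the two players' nets and the triangle inequality finish the proof. ∎

The last lemma is an elementary form of the square-root perturbation bound of Mathias (1997).

**Lemma 6.** *Let $C$ and $\bar C$ be positive definite of order at most $d$, with $e^{-c}\bar C\preceq C\preceq e^c\bar C$. Then $\|\bar C^{1/2}C^{-1/2}-I\|\le2\sqrt d\sinh(c/2)$.*

*Proof.* Put $T=\bar C^{1/2}C^{-1/2}$. Let $u$ and $u'$ range over orthonormal eigenbases of $\bar C^{1/2}$ and $C^{1/2}$, and let $q>0$ be the ratio of their eigenvalues. Then
$$u^\top(T-I)u'=(q-1)\,u^\top u',\qquad u^\top(T-T^{-\top})u'=(q-1/q)\,u^\top u' .$$
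Since $|q-1|\le|q-1/q|$, the Frobenius norm of $T-I$ is at most that of $T-T^{-\top}$. The singular values of $T$ lie in $[e^{-c/2},e^{c/2}]$, so those of $T-T^{-\top}$ are at most $2\sinh(c/2)$. ∎

## B Proof of Proposition 1

Let $\Delta=1/(3\sqrt k)$. The states are $(c,y)\in\{0,1\}\times\{\pm1\}$, and $R_1=y$. Player 1 chooses $a\in\{\pm1\}$, and player 2 has one action. The next $c$ is uniform. Independently, the next $y$ has mean $\pm\Delta ca$, where the sign distinguishes the two games. The features are
$$\phi^1=(1,y,ca)/\sqrt3,\qquad\phi^2=(1,y,c)/\sqrt3 .$$

**Completeness.** For every $v$, the function $\mathcal T^i(v)$ is a linear combination of $1$, $y$ and $ca$. Under a softmax policy $\pi_\theta$ of player 1, the mean of $ca$ given the state is $c\tanh(\theta_3/\sqrt3)$. Hence $\mathcal E=0$ for both players.

**Mixing and excitation.** Every transition probability is at least $1/6$. This gives uniform geometric mixing, and stationary probabilities of at least $1/6$. For either player and any policy, the stationary mean of $(u^\top\phi^i)^2$ is therefore at least
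$$\frac1{18}\sum_y\Big[(u_1+u_2y)^2+\min_{a=\pm1}(u_1+u_2y+u_3a)^2\Big]\ge\frac{\max\{2u_1^2+2u_2^2,\;u_3^2\}}{18}\ge\frac{\|u\|^2}{27}.$$

**Testing.** Let $\bar a$ be the mean action of the computed policy at the state $(1,1)$. The loss from the first action alone gives $\mathrm{NG}\ge\Delta(1\mp\bar a)/2$ in the game with sign $\pm$.

Each transition contributes at most $\Delta\log\frac{1+\Delta}{1-\Delta}\le3\Delta^2$ to the Kullback–Leibler divergence between the two laws of the observations. By Pinsker's inequality, their total variation distance is at most $\sqrt{1/6}<1/2$. Therefore
$$\mathbb P_+(\bar a\le0)+\mathbb P_-(\bar a>0)\ge\tfrac12 .$$
In one of the two games, $\mathrm{NG}\ge\Delta/2=1/(6\sqrt k)$ with probability at least $1/4$. ∎
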